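# Spectrum-Optimal Column Samples for Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge leverage score sampling gives a rank $k$ projection-cost preserving sample with $O(k\log k/\epsilon^2)$ columns, and deterministic selection gives one with $O(k/\epsilon^2)$. We replace these bounds by an explicit function of the singular values. It is always $O(k/\epsilon^2)$ and can be polynomially smaller. It is optimal up to a constant factor for every spectrum in which half of the top $k$ squared singular values are at least a constant times the ridge parameter.

As a consequence, the optimal sample size for matrices of rank $\rho$ is $\Theta(\min\{k/\epsilon^2,\ k\sqrt\rho/\epsilon,\ \rho^2\})$. For power law spectra $\sigma_j^2=j^{-\alpha}$ and $\epsilon\le k^{-1/2}$, it is $\Theta(k^{2-1/\alpha}\epsilon^{-2/\alpha})$. The sample can be found deterministically in polynomial time, or in input sparsity time by thinning a ridge leverage score sample.

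## 1 Introduction

A matrix $A\in\mathbb R^{n\times d}$ with many columns can often be replaced by a few of them, suitably rescaled. The replacement $C$ is an *$\epsilon$ projection-cost preserving sample* ($\epsilon$-PCP) if every rank $k$ orthogonal projection $X$ satisfies
$$\|C-XC\|_F^2=(1\pm\epsilon)\|A-XA\|_F^2 .$$
Principal component analysis, its constrained variants, and $k$-means clustering of the rows can then be solved on $C$.

Cohen, Musco and Musco [CMM17] showed that $O(k\log k/\epsilon^2)$ columns sampled by ridge leverage scores form an $\epsilon$-PCP. They also showed that $O(k\log k/\epsilon)$ such columns span a $(1+\epsilon)$-optimal rank $k$ approximation. Deterministic selection gives an $\epsilon$-PCP with $O(k/\epsilon^2)$ columns [BSS12, CEM+15]. If $A$ has rank $\rho$, Carathéodory's theorem gives an exact sample with $O(\rho^2)$ columns [MJF19]. To our knowledge, the minimum of these two is the best bound stated so far.

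### 1.1 Our Contributions

Let $A$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho$ with $\rho>k$, and let $A_r$ be its best rank $r$ approximation. Write
$$R=\|A-A_k\|_F^2,\qquad \lambda=\frac Rk,\qquad \Lambda=\min_{1\le r\le k}\frac{\|A-A_{k-r}\|_F^2}{r},\qquad \nu_j=\sigma_{k+j}^2 .$$
Here $\lambda$ is the ridge parameter of [CMM17]. Define $m_\epsilon(A)=m_1+m_2+m_3$, where
$$m_1=k\min\Big\{k,\frac1{\epsilon^2}\Big\},\qquad m_2=\sum_j\min\Big\{k,\frac{\nu_j}{\epsilon^2\lambda}\Big\},\qquad m_3=\sum_j\max_{i\le j}\min\Big\{i,\frac{\nu_i\nu_j}{\epsilon^2\Lambda^2}\Big\}.$$
Each of the three terms is at most $k/\epsilon^2$.

**Theorem 1.** *For every such $A$ and every $\epsilon\in(0,1)$, a deterministic polynomial time algorithm finds an $\epsilon$-PCP with $O(m_\epsilon(A))$ columns. Their span contains the columns of a rank $k$ matrix $\hat A$ with $\|A-\hat A\|_F^2\le(1+\epsilon^2)R$.*

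Running the algorithm with parameter $\sqrt\epsilon$ gives a $(1+\epsilon)$ column subset of size $O(k/\epsilon)$. Thus Theorem 1 covers both sampling guarantees of [CMM17]. Its PCP bound has a matching lower bound.

**Theorem 2.** *Fix $k$, $\epsilon\in(0,1)$ and $\sigma_1\ge\dots\ge\sigma_\rho>0$ with $\rho>k$. Let $\theta=\min\{1,\sigma_{\lceil k/2\rceil}^2/\lambda\}$. There is a matrix $A$ with exactly these nonzero singular values for which every $\epsilon$-PCP has $\Omega(\theta^2m_\epsilon(A))$ columns.*

**Corollary 3.**

1. *Every $A$ of rank greater than $k$ has an $\epsilon$-PCP of size $O\Big(\dfrac k\epsilon\Big(\sqrt k+\dfrac{\|A-A_k\|_*}{\|A-A_k\|_F}\Big)\Big)$, where $\|\cdot\|_*$ is the nuclear norm.*
2. *The optimal worst case size over matrices of rank $\rho>k$ is $\Theta(\min\{k/\epsilon^2,\ k\sqrt\rho/\epsilon,\ \rho^2\})$.*
3. *Let $\sigma_j^2=j^{-\alpha}$ with $\alpha>1$, let $\epsilon\le k^{-1/2}$, and let $\rho\ge2k(k\epsilon^2)^{-1/\alpha}$. The optimal worst case size for this spectrum is $\Theta_\alpha(k^{2-1/\alpha}\epsilon^{-2/\alpha})$.*

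**Theorem 4.** *With probability $1-\delta$, an $\epsilon$-PCP with $O(m_\epsilon(A))$ columns can be computed in time $\tilde O(\operatorname{nnz}(A)+n\cdot\operatorname{poly}(k/\epsilon))$.*

We work in real arithmetic with exact eigendecompositions. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

### 1.2 Why Can $k/\epsilon^2$ Be Beaten?

Independent sampling estimates every entry of $AA^T$ at the Monte Carlo rate. With carefully chosen weights, an entry can instead be matched exactly for about one additional column. At high accuracy this is the cheaper option for some entries. The quantity $m_\epsilon$ is the cost of the right mixture of the two options.

The gain occurs when $\epsilon\ll k^{-1/2}$. For larger $\epsilon$ we have $m_1=\Theta(k/\epsilon^2)$, and Theorem 2 rules out an improvement when $\theta=\Omega(1)$. We do not determine the optimum for spectra with $\theta=o(1)$.

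Matching leading moments exactly is also the principle behind spectrum-dependent kernel quadrature [HOL22]. The closest precedent for the $\sqrt\rho/\epsilon$ rate is due to Karnin and Liberty [KL19]. They approximate the covariance of unit vectors in $\mathbb R^n$ to additive error $\epsilon$ with $O(\sqrt n/\epsilon)$ of the vectors. Spectrum-dependent bounds for column subset selection appear in [DKM20]. A separate line of work extends PCPs to $\ell_p$ costs; see [LMW26].

### 1.3 Techniques and Paper Layout

**Sampling bounds (Sections 2, 3).** We use the head/tail conditions of [CEM+15, MM20], with $\Lambda$ in place of $\lambda$. In the tail block we match a staircase of entries exactly. We cover the rest by rectangles whose errors and costs both sum without logarithmic loss.

**Thinning (Section 4).** All requirements are enforced together by repeated partial coloring, an approach to sparsification due to Reis and Rothvoss [RR20]. Deterministic walks of this kind, and the use of linear side constraints, appear in [PV23, LWZ25]. We need many blocks with different accuracies and no dependence on their dimensions, so we prove a version with these features.

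**Lower bounds (Section 5).** Our instances force an omitted column to leave an error of prescribed sign. The Rademacher bound for the nuclear norm ball [SS05] shows that a PCP cannot match too many random signs. One case is close to the column subset lower bound of [DV06].

**Applications (Section 6).** We derive Corollary 3, Theorem 4, and a streaming bound.

## 2 Technical Background

### 2.1 Samples and Projection Costs

A sample is a vector $w\in\mathbb R^d_{\ge0}$. The matrix $C$ has columns $\sqrt{w_l}\,a_l$ for $w_l>0$. Put
$$W=\operatorname{diag}(w),\qquad \Delta=A(W-I)A^T,\qquad \operatorname{cost}(X)=\operatorname{tr}((I-X)AA^T).$$
The PCP condition says that
$$|\operatorname{tr}((I-X)\Delta)|\le\epsilon\operatorname{cost}(X)\quad\text{for all rank $k$ orthogonal projections }X.\tag{1}$$

After rotating the rows, we may assume that $AA^T$ is diagonal with nonincreasing entries. The *head* is $H=\{1,\dots,k\}$, and the *tail* $T$ consists of the remaining coordinates. Tail coordinates are numbered from $1$, so coordinate $j$ has mass $\nu_j$. We write $\Sigma_q=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$, use subscripts for submatrices, and let $\|\cdot\|$ denote the spectral or Euclidean norm.

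### 2.2 The Quantity $m_\epsilon$

Set
$$t_j=\frac{\nu_j}{\epsilon\Lambda},\qquad g_j=\max_{i\le j}\min\{i,t_it_j\},\qquad h_j=\#\{i\le j: t_it_j\ge i\}.$$
Then $m_3=\sum_jg_j$. Since $t$ is nonincreasing, the set counted by $h_j$ is $\{1,\dots,h_j\}$.

**Lemma 5.** *We have $h_j\le g_j\le h_j+1$ and $g_j\le t_1t_j\le\nu_j/(\epsilon^2\lambda)$. Each of $m_1,m_2,m_3$ is at most $k/\epsilon^2$. Dividing $\epsilon$ by $c\ge1$ multiplies each of them by at most $c^2$.*

*Proof.* For $i\le h_j$ the minimum in $g_j$ equals $i$. For $h_j<i\le j$ it is at most $t_{h_j+1}t_j<h_j+1$. The definition of $\Lambda$ gives $\Lambda\ge\lambda$ and $\Lambda\ge\sigma_k^2\ge\nu_1$, which bounds $t_1t_j$. The remaining claims follow from $\sum_j\nu_j=k\lambda$ and the definitions. ∎

## 3 Core Sampling Results

A *test* consists of vectors $v_1,\dots,v_d$ and a number $\kappa\ge1$ with $\sum_lv_lv_l^T\preceq\kappa I$. Its *price* is $\kappa\sum_l\|v_l\|^2$. A sample *passes* the test if
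$$\Big\|\sum_l(w_l-1)v_lv_l^T\Big\|\le1 .$$
Different tests may have different dimensions. The following result is proved in Section 4.

**Theorem 6 (Thinning).** *Given tests of total price $S$ and $L$ homogeneous linear equations in $w-\mathbf 1$, a deterministic polynomial time algorithm finds a sample with $O(S+L+1)$ columns that passes all tests and satisfies all equations.*

We use it to obtain one intermediate guarantee, from which both parts of Theorem 1 follow.

**Theorem 7 (Block Approximation).** *A deterministic polynomial time algorithm finds a sample with $O(m_\epsilon)$ columns such that*
$$\|\Sigma_k^{-1}\Delta_{HH}\Sigma_k^{-1}\|\le\epsilon,\qquad \|\Sigma_k^{-1}\Delta_{HT}\|_F\le\epsilon\sqrt R,\qquad \|\Delta_{TT}\|\le5\epsilon\Lambda,\qquad \operatorname{tr}\Delta_{TT}=0 .$$

*Proof.* We list tests and equations with $S+L=O(m_\epsilon)$ and apply Theorem 6 to all of them at once. The trace condition is one equation.

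**Head block.** Let $x_l=\Sigma_k^{-1}(a_l)_H$, so that $\sum_lx_lx_l^T=I_k$. If $k\le\epsilon^{-2}$, impose the $k^2$ equations $\Delta_{HH}=0$. Otherwise use the test $v_l=x_l/\sqrt\epsilon$ with $\kappa=1/\epsilon$. Either choice costs $m_1$.

**Cross block.** For each $j$ with $\nu_j\ge\epsilon^2R$, require column $j$ of $\Delta_{HT}$ to vanish. Each such $j$ contributes $k$ to $m_2$, so this takes at most $m_2$ equations.

Let $y_l$ consist of the other tail coordinates of $a_l$, and let $c_l=x_l\otimes y_l/(\epsilon\sqrt R)$. By Cauchy–Schwarz,
$$\Big(\sum_l\|c_l\|\Big)^2\le\frac{k}{\epsilon^2R}\sum_{j:\,\nu_j<\epsilon^2R}\nu_j\le m_2 .$$
Use the test $v_l=(\|c_l\|^{1/2},\,c_l/\|c_l\|^{1/2})$, with $v_l=0$ when $c_l=0$, and $\kappa=\max\{1,\sum_l\|v_l\|^2\}$. Its price is at most $1+4m_2$. The off-diagonal block of its error is $\sum_l(w_l-1)c_l$, so passing it gives the Frobenius bound.

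**Tail block.** Let $u_l=(a_l)_T/\sqrt{\epsilon\Lambda}$ and $E=\Delta_{TT}/(\epsilon\Lambda)$. Then $\sum_lu_lu_l^T=\operatorname{diag}(t)$, and we must ensure $\|E\|\le5$.

Impose $E_{ij}=0$ whenever $i\le h_j$. This takes at most $m_3$ equations. Let $r=\#\{i:t_i^2\ge i\}$. For $j\le r$ we have $h_j=j$. Hence the leading $r\times r$ block of $E$ vanishes, and $r^2\le2m_3$. For $j>r$ we have $h_j\le r$, and therefore
$$t_{h_j+1}t_j<h_j+1,\qquad t_{r+1}t_j\le t_{h_j+1}t_j\le g_j.\tag{2}$$

For the block with both indices above $r$, use the corresponding coordinates of $u_l$ as a test, with $\kappa=\max\{1,t_{r+1}\}$. If $t_{r+1}\ge1$, its price is at most $m_3$ by (2). Otherwise its price is $\sum_{j>r}t_j\le m_2$, since each such $t_j$ is at most $\min\{1,\nu_j/(\epsilon^2\lambda)\}$.

It remains to treat the rectangle $i\le r<j$. For integers $a\ge0$, let
$$I_a=\{i\le r:4^a\le t_i<4^{a+1}\},\qquad J_a=\{j>r:h_j+1\in I_a\}.$$
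The sets $I_a$ partition $\{1,\dots,r\}$. A column belonging to no $J_a$ has $h_j=r$ and already vanishes. The blocks $I_{a'}\times J_a$ with $a'>a$ vanish too.

For each nonempty block $I_{a-s}\times J_a$ with $s\ge0$, put $\alpha=4^{a-s+1}$ and $\kappa^2=\max\{1,4r2^{-s}\}$, and use
$$v_l=\Big(\sqrt{\kappa/\alpha}\,(u_l)_{I_{a-s}},\ \sqrt{2^s\alpha/\kappa}\,(u_l)_{J_a}\Big).$$
For $j\in J_a$, (2) gives $4^at_j\le\min\{r,g_j\}$. The diagonal matrix $\sum_lv_lv_l^T$ is therefore at most $\kappa I$, so this is a valid test. Its price is at most
$$\kappa^2|I_{a-s}|+4\cdot2^{-s}\sum_{j\in J_a}g_j .$$
At most $r$ of the sets $J_a$ are nonempty. So for a fixed row set, the values $\kappa^2$ sum to at most $r+8r$. The total price of these tests is thus at most $9r^2+8m_3\le26m_3$.

Passing the test gives $\|E_{I_{a-s}J_a}\|\le2^{-s/2}$. For fixed $s$, these blocks have disjoint rows and disjoint columns, so together they have norm at most $2^{-s/2}$. The whole rectangle has norm at most $\sum_s2^{-s/2}<4$. Adding the block with both indices above $r$ gives $\|E\|\le5$. ∎

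If $A$ has rank at most $k$, there is no tail. The head step, applied on the range of $A$, then gives an $\epsilon$-PCP with $O(m_1)$ columns.

### 3.1 Projection-Cost Preservation

Fix a rank $k$ projection $X$ and let $Y=I-X$. Put $c_H=\operatorname{tr}(Y_{HH}\Sigma_k^2)$. Both $c_H$ and $R$ are at most $\operatorname{cost}(X)$. Since $\operatorname{tr}\Delta_{TT}=0$,
$$\operatorname{tr}(Y\Delta)=\operatorname{tr}(Y_{HH}\Delta_{HH})+2\operatorname{tr}(Y_{TH}\Delta_{HT})-\operatorname{tr}(X_{TT}\Delta_{TT}).$$
We bound the three terms in absolute value.

The first is at most $\epsilon c_H$. Since $Y^2=Y$, we have $\|Y_{TH}\Sigma_k\|_F^2\le c_H$, so the second is at most $2\epsilon\sqrt{c_HR}$.

The third is at most $5\epsilon\Lambda y$, where $y=\operatorname{tr}X_{TT}=\operatorname{tr}Y_{HH}\in[0,k]$. Let $f$ be the piecewise linear function with $f(r)=\sigma_{k-r+1}^2+\dots+\sigma_k^2$ at the integers $0\le r\le k$. The diagonal entries of $Y_{HH}$ lie in $[0,1]$, so $c_H\ge f(y)$. Moreover, $\Lambda r\le R+f(r)$ at these integers, and hence on all of $[0,k]$. Thus $\Lambda y\le2\operatorname{cost}(X)$.

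In total, $|\operatorname{tr}(Y\Delta)|\le13\epsilon\operatorname{cost}(X)$. Applying Theorem 7 with $\epsilon'=\epsilon/13$ and using Lemma 5 proves the first part of Theorem 1.

### 3.2 Column Subset Selection

Let $A_H$ and $A_T$ be the head and tail rows of $A$, and let $V=A_H^T\Sigma_k^{-1}$. Then $V^TV=I$, $A_TV=0$, and $V^TWV\succeq(1-\epsilon')I$. Set
$$\hat A=AWV(V^TWV)^{-1}V^T .$$
This matrix has rank $k$, its columns lie in the span of the sample, and its head rows equal $A_H$. Since $A_TWV=\Delta_{TH}\Sigma_k^{-1}$,
$$\|A-\hat A\|_F^2=R+\|A_TWV(V^TWV)^{-1}\|_F^2\le R+\frac{\epsilon'^2R}{(1-\epsilon')^2}\le(1+\epsilon^2)R .$$
This completes the proof of Theorem 1. ∎

## 4 Thinning Algorithm

### 4.1 One Round

**Lemma 8.** *Consider tests $(v_{l,b},\kappa_b)$ on $m$ columns with total price $S$, and a subspace $\mathcal V\subseteq\mathbb R^m$ of codimension at most $L$. Suppose $m\ge400(S+L)$. In polynomial time one can find $x\in\mathcal V\cap[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$, such that $E_b(x)=\sum_lx_lv_{l,b}v_{l,b}^T$ has norm less than $1$ for every $b$.*

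*Proof.* On the domain where all $\|E_b(x)\|<1$, define
$$\Phi(x)=-\sum_b(24\kappa_b)^2\log\det(I-E_b(x)^2),\qquad F(x)=\Phi(x)-\tfrac12\|x\|^2 .$$
Then $F(0)=0$ and $F\ge-m/2$ on the cube. Also let
$$P(x)=\langle\nabla\Phi(x),x\rangle=\sum_b(24\kappa_b)^2\phi_b,\qquad \phi_b=\operatorname{tr}\big(2E_b^2(I-E_b^2)^{-1}\big).$$
Start at $x=0$. While fewer than $m/2$ coordinates are $\pm1$, take one of the following steps.

**Case $P(x)>3m$.** Replace $x$ by $e^{-1/(15m)}x$. To analyze this step, follow the path $u\mapsto e^{-u}x$. An eigenvalue $z$ of $E_b$ contributes $\varphi=2z^2/(1-z^2)$ to $\phi_b$, and $d\varphi/du=-\varphi(2+\varphi)$. Whenever $P\le3m$, it follows that
$$|dP/du|\le2P+P^2\le15m^2 .$$
Hence $P\ge2m$ throughout the step. This gives $dF/du\le-P+m\le-m$, so $F$ drops by at least $1/15$.

**Case $P(x)\le3m$.** Let $K=\nabla^2\Phi(x)$. Its diagonal entries are
$$K_{ll}=\sum_b(24\kappa_b)^2\sum_\pm\big(v_{l,b}^T(I\pm E_b)^{-1}v_{l,b}\big)^2 .$$
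Use the identity $(I+E)^{-1}+(I-E)^{-1}=2I+2E^2(I-E^2)^{-1}$ and the inequality $(K^{1/2})_{ll}\le\sqrt{K_{ll}}$. They give
$$\operatorname{tr}K^{1/2}\le\sum_b24\kappa_b\Big(2\sum_l\|v_{l,b}\|^2+\kappa_b\phi_b\Big)=48S+\frac{P}{24}\le48S+\frac m8 .$$
So at most $96S+m/4$ eigenvalues of $K$ exceed $1/4$. Since $96S+m/4+L\le m/2$, there is a unit vector $h\in\mathcal V$ that vanishes on the coordinates equal to $\pm1$ and has $h^TKh\le1/4$. Choose its sign so that $\langle\nabla F(x),h\rangle\le0$.

Along this line,
$$\Phi(x+sh)=\Phi(x)-\sum_i\omega_i\log(1+s\eta_i).$$
Here the $\eta_i$ are the eigenvalues of the matrices $\pm(I\pm E_b(x))^{-1/2}E_b(h)(I\pm E_b(x))^{-1/2}$, and each $\omega_i\ge24^2$. Since $\sum_i\omega_i\eta_i^2=h^TKh\le1/4$, every $|\eta_i|\le1/48$. Thus for $s\in[0,1]$ the point $x+sh$ stays in the domain, and the second derivative of $\Phi$ is at most $1/2$. Consequently $F(x+sh)\le F(x)-s^2/4$.

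Take the largest $s\le1$ that keeps the point in the cube. Either $F$ drops by at least $1/4$, or one more coordinate reaches $\pm1$.

The function $F$ never increases. There are $O(m)$ steps that decrease it by at least $1/15$, with at most $m$ other steps in a row. So the process ends after $O(m^2)$ steps. ∎

### 4.2 Proof of Theorem 6

Add the equation $\sum_l(w_l-1)\sum_b\kappa_b\|v_{l,b}\|^2=0$, and put $N=S+L+1$. Start with $w=\mathbf 1$. We maintain that $w$ satisfies every equation and passes every test. In particular, $\sum_lw_lv_{l,b}v_{l,b}^T\preceq2\kappa_bI$.

Suppose the support of $w$ has size $m>51200N$. Let $\gamma=\sqrt{800N/m}<1/8$. On this support, consider the tests with vectors $\sqrt{w_l/\gamma}\,v_{l,b}$ and parameters $2\kappa_b/\gamma$. By the added equation, their total price is $2S/\gamma^2$.

Let $\mathcal V$ consist of the $x$ for which $(w_lx_l)_l$ satisfies all $L+1$ homogeneous equations. Lemma 8 applies, because $400(2S/\gamma^2+L+1)\le m$. After possibly negating $x$, at least $m/4$ of its coordinates equal $-1$. Replace each $w_l$ by $w_l(1+x_l)$.

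The new weights are nonnegative and satisfy the equations. The support has size at most $3m/4$, and each test error grows by at most $\gamma$. Over all rounds, the values $\gamma$ sum to at most $\frac18\sum_{i\ge0}(3/4)^{i/2}<1$, so the invariant holds throughout. ∎

## 5 Matching Lower Bounds

Let $q=\lceil k/2\rceil$ and $G=\{1,\dots,q\}$. All our instances have diagonal $AA^T$ with the prescribed spectrum, followed by $k$ zero rows. A projection of rank below $k$ on the nonzero rows can be completed using the zero rows. Hence (1) applies to such projections too.

### 5.1 Necessary Conditions

**Lemma 9.** *Every $\epsilon$-PCP of such a matrix satisfies the following.*

1. $\|\Sigma_q^{-1}\Delta_{GG}\Sigma_q^{-1}\|_*\le6\epsilon k/\theta$.
2. $\|\Sigma_q^{-1}\Delta_{GT}\|_*\le2\epsilon k\sqrt{\lambda/\theta}$.
3. *For every $s\ge k$, the $s$ largest singular values of $\Delta_{TT}$ sum to at most $4\epsilon\Lambda s$.*

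*Proof.* Let $\Pi_r$ project onto the first $r$ coordinates.

*Part 1.* Apply (1) to $\Pi_k$ and $\Pi_k-Z$, where $Z$ is a projection supported on $G$. This gives $|\operatorname{tr}(Z\Delta)|\le\epsilon(2R+\operatorname{tr}(Z\Sigma_q^2))$. So the positive part of $\pm\Delta_{GG}-\epsilon\Sigma_q^2$ has trace at most $2\epsilon R$. Since $\sigma_q^2\ge\theta\lambda$, each of $\pm\Sigma_q^{-1}\Delta_{GG}\Sigma_q^{-1}$ lies below a positive semidefinite matrix of trace at most $\epsilon q+2\epsilon k/\theta$. Adding these two bounds proves the claim.

*Part 2.* Let $z_1,\dots,z_q$ be orthonormal tail vectors. Choose $\psi_i\in[0,\pi/4]$ with $\sin\psi_i\cos\psi_i=\sqrt{\theta\lambda}/(2\sigma_i)$. Then $\sigma_i^2\sin^2\psi_i\le\theta\lambda/2$.

Let $X_\pm$ project onto the span of $e_{q+1},\dots,e_k$ and the vectors $\cos\psi_i\,e_i\pm\sin\psi_i\,z_i$. Both projections have cost at most $3R/2$. Therefore
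$$2\sqrt{\theta\lambda}\sum_{i\le q}\frac{e_i^T\Delta z_i}{\sigma_i}=\operatorname{tr}((X_+-X_-)\Delta)\le3\epsilon R .$$
Maximizing the sum over the $z_i$ gives the nuclear norm.

*Part 3.* Let $r$ attain the minimum defining $\Lambda$. Let $Z$ be a projection of rank at most $r$ on the nonzero tail rows. Both $\Pi_{k-r}$ and $\Pi_{k-r}+Z$ have cost at most $r\Lambda$, so $|\operatorname{tr}(Z\Delta)|\le2\epsilon r\Lambda$. Treating positive and negative eigenvalues separately, the top $r$ singular values of $\Delta_{TT}$ have average at most $4\epsilon\Lambda$. The average of the top $s\ge r$ is no larger. ∎

### 5.2 Two Tools

**Lemma 10 (Sign Patterns).** *There is a constant $C_1\ge1$ with the following property. Let $\mathcal E$ be a set of $N\le\Gamma^2$ matrix positions, with at most $\Gamma$ in each row and column. There are signs $(\xi_e)_{e\in\mathcal E}$ such that, for every matrix $M$ and every $\beta>0$,*
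$$\#\{e\in\mathcal E:\xi_eM_e\ge\beta\}\le\tfrac34N+C_1\sqrt\Gamma\,\|M\|_*/\beta .$$

*Proof.* By scaling, take $\beta=1$. Let $\xi$ have independent uniform signs on $\mathcal E$ and zeros elsewhere. Latała's theorem [Lat05] bounds the expected norm of a matrix with independent centered entries by a constant times
$$\max_i\Big(\sum_j\mathbb E\xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\xi_{ij}^4\Big)^{1/4}.$$
Hence $\mathbb E\|\xi\|\le C_1\sqrt\Gamma/2$ for a suitable $C_1$.

Let $\chi$ clip a number to $[-1,1]$, and put $r_0=N/(C_1\sqrt\Gamma)$. Applying a 1-Lipschitz function coordinatewise does not increase the expected supremum of a Rademacher process [LT91, Section 4.2]. Thus
$$\mathbb E\sup_{\|M\|_*\le r_0}\sum_e\xi_e\chi(M_e)\le r_0\,\mathbb E\|\xi\|\le N/2 .$$
Fix signs for which the supremum is at most $N/2$. If $N'$ positions have $\xi_eM_e\ge1$, the sum is at least $2N'-N$. So $N'\le3N/4$ whenever $\|M\|_*\le r_0$. For larger $\|M\|_*$, the claimed bound exceeds $N$. ∎

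**Lemma 11 (Completion).** *Let $D$ be an $N\times N$ diagonal matrix with positive nonincreasing entries, and suppose $B_0B_0^T\preceq D$. After appending $N$ zero columns to $B_0$, we can write $B_0=QB$ with $BB^T=D$ and $\|Q\|\le1$. The rows of $B$ lie in the span of the rows of $B_0$ and the appended coordinate vectors.*

*Proof.* Take an SVD $B_0=U\Sigma_0V^T$ with $\Sigma_0$ of size $N\times N$. For zero singular values, use appended coordinate vectors as the right singular vectors. Monotonicity of eigenvalues gives $\Sigma_0^2\preceq D$. Set $B=D^{1/2}V^T$ and $Q=U\Sigma_0D^{-1/2}$. ∎

We also use the fact that $bb^T\preceq2\operatorname{diag}(bb^T)$ when $b$ has at most two nonzero entries.

### 5.3 Proof of Theorem 2

Let $s^*$ be the largest minimum $\epsilon$-PCP size among matrices with the prescribed spectrum. We have $s^*>k$, because $k$ columns have zero cost under some rank $k$ projection.

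Put $c_0=1/(1000C_1)$. If $\epsilon>c_0\theta$, then $\theta^2m_\epsilon=O(k)$ and we are done. So assume $\epsilon\le c_0\theta$. We give one instance for each term of $m_\epsilon$.

#### 5.3.1 The head term

We claim that
$$s^*=\Omega\big(k\min\{k,\theta^2/\epsilon^2\}\big).\tag{3}$$
This is immediate if $q=1$. Otherwise let $b=\lfloor\min\{q/2,(c_0\theta/\epsilon)^2\}\rfloor\ge1$. Choose $\lfloor q/(2b)\rfloor\ge k/(8b)$ pairs of $b$-element sets $I_a,J_a\subseteq G$, all disjoint. Take signs on each $I_a\times J_a$ from Lemma 10 with $\Gamma=b$.

Let $B_0$ have a column $(e_i+\xi_{ij}e_j)/\sqrt{2b}$ for each position in these blocks. Then $B_0B_0^T\preceq I_q$. Write $B_0=QB$ by Lemma 11 with $D=I_q$, and set
$$A=\Sigma_qB\oplus\operatorname{diag}(\sigma_{q+1},\dots,\sigma_\rho).$$

For a PCP, the matrix $M=B_0(I-W)B_0^T$ has $\|M\|_*\le6\epsilon k/\theta$ by Lemma 9. If column $(i,j)$ is omitted, then $\xi_{ij}M_{ij}=1/(2b)$. The blocks have disjoint rows and columns, so their nuclear norms sum to at most $\|M\|_*$. By Lemma 10, the number of retained columns is at least
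$$\frac{k}{8b}\cdot\frac{b^2}4-2C_1b^{3/2}\cdot\frac{6\epsilon k}\theta\ \ge\ \frac{bk}{32}-12C_1c_0\,bk\ \ge\ \frac{bk}{64}.$$
This proves (3). In particular, $s^*=\Omega(\theta^2m_1)$.

#### 5.3.2 The cross term

Let $\beta^2=\epsilon^2\lambda/(c_0^2\theta)$. Call a tail index $j$ *large* if $\nu_j\ge\beta^2$, and *small* otherwise. For large $j$, let $d_j=\min\{q,\lfloor\nu_j/\beta^2\rfloor\}$. Put
$$N=\max\Big\{\sum_{j\text{ large}}d_j,\ \sum_{j\text{ small}}\nu_j/\beta^2\Big\}.$$
Then $c_0^2\theta m_2/4\le N\le\theta k/\epsilon^2$. If $N\le2q^2$, then (3) already gives $s^*=\Omega(\theta N)=\Omega(\theta^2m_2)$. So assume $\Gamma=N/q>2q$.

Build a bipartite graph between $G$ and the tail, with edge sizes $p_e\le1$, according to which sum attains $N$.

- *Large case.* Each large $j$ gets $d_j$ edges of size $1$. Their endpoints in $G$ are assigned cyclically, so no edge repeats. Take signs from Lemma 10 with degree bound $2\Gamma$.
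- *Small case.* Each small $j$ gets one edge of size $\nu_j/\beta^2$, attached to a currently least loaded vertex of $G$. All signs are $+1$.

In both cases, the loads $\Gamma_i=\sum_{e\ni i}p_e$ differ by at most $1$. They therefore lie in $[\Gamma/2,2\Gamma]$.

For each edge $e=(i,j)$, let $U$ have the column $\sqrt{p_e/\Gamma_i}\,e_i$, and let $Y_0$ have the column $\xi_e\beta\sqrt{p_e}\,e_j$. Then $UU^T=I_q$ and $Y_0Y_0^T\preceq\operatorname{diag}(\nu)$. After padding with zero columns, Lemma 11 gives
$$Y_0(I-U^TU)=QY,\qquad YY^T=\operatorname{diag}(\nu),\qquad YU^T=0 .$$
Let $A$ have rows $\Sigma_qU$ on $G$ and $Y$ on the tail. Add one separate column $\sigma_ie_i$ for each $q<i\le k$. This matrix has the prescribed spectrum.

For a PCP, $UWU^T$ is diagonal with entries $\omega_i=\sum_{e\ni i}w_ep_e/\Gamma_i$. Lemma 9 gives $\sum_i|\omega_i-1|\le12c_0q$. Call row $i$ *good* if $\omega_i\ge1/2$. All but at most $24c_0q$ rows are good.

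Lemma 9 also shows that
$$M=\Sigma_q^{-1}\Delta_{GT}Q^T=UW(I-U^TU)Y_0^T$$
has nuclear norm at most $4c_0q\beta$. Its entries vanish off the graph. On an edge $e=(i,j)$,
$$M_e=\xi_e\,\beta\,p_e(w_e-\omega_i)/\sqrt{\Gamma_i}.$$

In the large case, an omitted edge in a good row has $-\xi_eM_e\ge\beta/\sqrt{8\Gamma}$. By Lemma 10 there are at most $(3/4+16C_1c_0)N$ such edges. The other rows contain at most $48c_0N$ edges. So at least $N/8$ edges are retained.

In the small case, the rows of $M$ have disjoint supports, so $\|M\|_*$ is the sum of their norms. Suppose a good row retains at most $\Gamma/4\le\Gamma_i/2$ edges. Summing over those edges gives
$$\sum p_e(w_e-\omega_i)\ge\omega_i\Gamma_i/2\ge\Gamma_i/4 .$$
By Cauchy–Schwarz, that row has norm at least $\beta/4$. There can be at most $16c_0q$ such rows. Hence at least $q/2$ rows retain more than $\Gamma/4$ edges each, which again gives $N/8$.

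In both cases, $s^*=\Omega(\theta^2m_2)$.

#### 5.3.3 The tail term

Let $t'_j,g'_j,h'_j$ be the quantities of Section 2.2 at accuracy $\epsilon/c_0$. Then $\sum_jg'_j\ge c_0^2m_3$. For $a\ge1$, let
$$I_a=\{2^{a-1},\dots,2^a-1\},\qquad J_a=\{j:2^a\le h'_j<2^{a+1}\}.$$
Every $(i,j)\in I_a\times J_a$ has $i<j$ and $t'_it'_j\ge h'_j\ge|I_a|$. Call $a$ *active* if both sets have at least $k$ elements.

For each active $a$, take signs on $I_a\times J_a$ from Lemma 10 with $\Gamma=\max\{|I_a|,|J_a|\}$. Give $B_0$ the columns
$$\sqrt{\frac{\nu_i}{4|J_a|}}\,e_i+\xi_{ij}\sqrt{\frac{\nu_j}{4|I_a|}}\,e_j,\qquad(i,j)\in I_a\times J_a .$$
Each index belongs to at most one $I_a$ and at most one $J_a$, so $B_0B_0^T\preceq\operatorname{diag}(\nu)$. Write $B_0=QB$ by Lemma 11, and set $A=\Sigma_k\oplus B$.

For a PCP, let $M=B_0(I-W)B_0^T=-Q\Delta_{TT}Q^T$. By Lemma 9, an active block of $M$ has nuclear norm at most $4\epsilon\Lambda\min\{|I_a|,|J_a|\}$. An omitted column has
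$$\xi_{ij}M_{ij}\ge\frac{\epsilon\Lambda}{4c_0\sqrt{|J_a|}} .$$
By Lemma 10, at most a $3/4+16C_1c_0\le7/8$ fraction of the block is omitted. Since $g'_j\le8|I_a|$ on $J_a$, the active classes contribute at most $64s^*$ to $\sum_jg'_j$.

The remaining indices contribute $O(m_2)$. Those with $h'_j<4k$ contribute at most $4m_2$, by Lemma 5. Any other remaining index lies in a class with $|J_a|<k$. If such indices exist, they contribute at most $8kh^*$, where $h^*=\max_jh'_j\ge4k$. Since $(t'_{h^*})^2\ge h^*\ge k$, each of the first $h^*$ indices contributes $k$ to $m_2$. Thus $kh^*\le m_2$.

Altogether, $c_0^2m_3\le64s^*+12m_2$. Combined with the bounds for $m_1$ and $m_2$, this gives $s^*=\Omega(\theta^2m_\epsilon)$. ∎

## 6 Applications

### 6.1 Bounded Rank and Decaying Spectra

*Proof of Corollary 3.* For part 1, use $\min\{x,y\}\le\sqrt{xy}$. This gives $m_1\le k^{3/2}/\epsilon$, and it bounds the $j$th summand of $m_2$ by $(k/\epsilon)\sqrt{\nu_j/R}$. The same bound holds for $g_j$, because $it_i\le k/\epsilon$ and $t_j\le k\nu_j/(\epsilon R)$. Summing over $j$ proves the claim.

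For part 2, the upper bound follows from part 1, Lemma 5, and $m_\epsilon\le\rho^2$. If $\rho\le3k$, the claimed size is $O(m_1)$, so any spectrum with $\theta=1$ gives the lower bound.

Otherwise put $N=\rho-k$, and let $i$ be the integer in $[k,N/2]$ closest to $k/(\epsilon\sqrt N)$. Take squared singular values $2/k$, $1/i$ and $1/N$, with multiplicities $k$, $i$ and $N-i$. Then $\theta=1$ and $\Lambda\le4/k$. The indices $j>i$ give
$$m_3=\Omega\big(\min\{iN,\ k^2/(\epsilon^2i)\}\big).$$
This is $\Omega(k/\epsilon^2)$, $\Omega(k\sqrt N/\epsilon)$ or $\Omega(N^2)$, according as $k/(\epsilon\sqrt N)$ lies below, in, or above $[k,N/2]$. Now apply Theorem 2.

For part 3, let constants depend on $\alpha$. We have $\lambda\asymp\Lambda\asymp k^{-\alpha}$ and $\theta\asymp1$. Put $z=(k\epsilon^2)^{-1/\alpha}\ge1$ and $y_j=(kz/(k+j))^\alpha$. Then
$$m_1=k^2,\qquad m_2\asymp k\sum_j\min\{1,y_j\}\asymp k^2z .$$
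Also $t_it_j\asymp ky_j(1+i/k)^{-\alpha}$, so $g_j=O(k\min\{y_j,y_j^{1/(1+\alpha)}\})$. These bounds sum to $O(k^2z)$. Thus $m_\epsilon\asymp k^2z$, and Theorems 1 and 2 apply. ∎

### 6.2 Input Sparsity Time

We use the following result of [CMM17, Theorems 5 and 6, Section 5]. In time $\tilde O(\operatorname{nnz}(A)+n\operatorname{poly}(k/\eta))$, ridge leverage score sampling returns a matrix $\tilde A$ of $\tilde O(k/\eta^2)$ rescaled columns. With probability $1-\delta$, it is an $\eta$-PCP and satisfies
$$(1-\eta)\tilde A\tilde A^T-\eta\lambda I\preceq AA^T\preceq(1+\eta)\tilde A\tilde A^T+\eta\lambda I .$$

*Proof of Theorem 4.* Take $\eta=\epsilon^2/10$ and apply Theorem 1 to $\tilde A$. After an SVD of $\tilde A$, the remaining work is polynomial in its number of columns. The output is a $2\epsilon$-PCP for $A$. By Lemma 5, it therefore suffices to show $m_\epsilon(\tilde A)=O(m_\epsilon(A))$.

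Mark the quantities of $\tilde A$ with tildes. The two guarantees give $\tilde R=(1\pm\eta)R$ and
$$(1-\eta)\sigma_j^2-\eta\lambda\le\tilde\sigma_j^2\le(\sigma_j^2+\eta\lambda)/(1-\eta).$$
Consequently $\tilde\Lambda\ge(1-2\eta)\Lambda$.

Let $p=\#\{j:\nu_j\ge\epsilon^2\lambda\}$, and note that $p\le m_2$. For $j\le p$ we have $\tilde\nu_j\le2\nu_j$. So the first $p$ summands of $m_2$ and $m_3$ grow by at most a constant factor.

By Lemma 5, every later summand is at most $\tilde\nu_j/(\epsilon^2\tilde\lambda)$. Moreover,
$$\sum_{j>p}\tilde\nu_j=\tilde R-\sum_{j\le p}\tilde\nu_j\le\sum_{j>p}\nu_j+2\eta R+p\eta\lambda .$$
These summands therefore total $O(m_2+k+p)=O(m_\epsilon(A))$. ∎

### 6.3 Streaming

A union of PCPs for disjoint column sets is a PCP for their union. So Corollary 3 can be used in the standard merge-and-reduce scheme on a stream of $d$ columns. Keep one sample at each of the $O(\log d)$ levels of a binary merge tree, and reduce with accuracy $\Theta(\epsilon/\log d)$ at every merge. This gives a deterministic single-pass $\epsilon$-PCP algorithm that stores $O(\epsilon^{-1}k\sqrt n\log^2d)$ columns, so its column count is linear in $1/\epsilon$.
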